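# WHEN IS CONSTRAINT PROMOTION ROBUST? A TRICHOTOMY FOR CALIBRATED ERROR-DRIVEN RANKING ON SINGLE-LOSER DATA

Claude

*Autonomous unpublished manuscript*

**Abstract** — The final ranking vector of a demotion-only error-driven ranking algorithm does not depend on the order of the data. For algorithms that also promote, Magri (2012b) replaces this exact result with order-independent inequalities. This paper determines how far such an analysis can be sharpened, for calibrated rules with positive promotion and consistent data with one loser-preferring constraint per datum. In the worst case over initial values in $[0,N]$, the effect of order on the final vector is zero, or nonzero but bounded, or linear in $N$. No other rate occurs. A polynomial-time test on the pattern of W's and L's decides the case, regardless of the promotion amounts. In the first case, Magri's inequalities can be turned into equations. In the third, merely changing the sampling frequencies already has a linear effect. The single-loser assumption is essential: for one fixed pair of data, one of which has two loser-preferrers, the effect of order is linear if the calibration constant is rational and bounded if it is irrational.

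## 1. Introduction

This Section describes the question, the results and their relation to earlier work.

**1.1. The robust analysis of error-driven ranking.** An *error-driven ranking algorithm* (EDRA) for Optimality Theory keeps a numerical ranking value for each constraint. When it errs on a piece of data, it demotes constraints that prefer the loser and may promote those that prefer the winner. Without promotion, every order of presentation leads to the same final values (Tesar and Smolensky 1998; see Corollary 1 of Magri 2012b).

Magri (2012b) argues that phonotactic learning needs promotion, and asks what can still be said *robustly*, that is, for every training sequence. His Theorem 2 bounds the number $\alpha_a$ of updates triggered by a datum $a$ with a single loser-preferrer $y$. If $\alpha_a\geq1$, then (1) holds for every winner-preferrer $h$ of $a$.

$$\alpha_a\;\leq\;1+\frac{\theta^{\rm init}_y-\theta^{\rm init}_h+\sum_{b\neq a}\delta_b\,\alpha_b}{1+p_a}\tag{1}$$

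Here $p_a$ is the promotion amount, and $\delta_b\geq0$ measures how much datum $b$ disrupts the ranking of $h$ above $y$.

His examples behave unevenly. In his example (27), all runs have exactly the same update counts, which is more than (1) explains. Two of his three phonotactic case studies get guarantees for all frequencies, while the third needs a condition on them. So for which data can (1) be improved to an exact, or nearly exact, prediction?

**1.2. Results.** Call *spread* the largest distance between two final vectors reachable from a common initial vector in $[0,N]^n$, where $n$ is the number of constraints. No robust prediction of the final vector can have a worst-case error below half the spread.

For calibrated rules with positive promotion, Theorem 1 sorts all consistent single-loser training sets into three combinatorial types. Their spreads are $0$, $\Theta(1)$ and $\Theta(N)$. Theorem 2 gives the exact update counts for the first type. Theorem 3 shows that the linear lower bound for the third type arises already between two i.i.d. data sources. Theorem 4 shows that no criterion based on W's and L's alone extends the classification to data with two loser-preferrers.

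The upper bounds hold from every initial vector. The lower bounds use initial vectors constructed for the purpose, and need not hold from a particular one such as the null vector.

**1.3. Earlier work.** The closest work is Magri (2012b). The notion of *ally* below develops the "contributing" data of his Appendix C. Later work on EDRAs with promotion treats the height of the faithfulness constraints (Magri 2014), the choice of losers (Magri and Kager 2015) and noise (Magri 2016). I know of no earlier characterization of the training sets on which promotion is order-independent, exactly or approximately.

Order independence is classical in chip-firing (Björner, Lovász and Shor 1991). The proof of Theorem 2 is the *least action* argument of that literature (Diaconis and Fulton 1991; Bond and Levine 2016, Lemma 4.3), and I claim no novelty for the technique. Galashin et al. (2019) prove confluence for moves that raise one coordinate and lower another, under a different triggering condition. The contributions here are the lower bounds, the bounded regime, where confluence fails, and the arithmetic example.

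## 2. Error-driven ranking algorithms

Subsection 2.1 fixes the algorithm, Subsection 2.2 defines the spread, and Subsection 2.3 records two elementary facts.

**2.1. Data, updates and runs.** Constraints are identified with the indices $1,\dots,n$. A piece of data is an *elementary ranking condition* (ERC; Prince 2002). An ERC $a$ consists of two disjoint nonempty sets, the winner-preferrers $W(a)$ and the loser-preferrers $L(a)$. A ranking, that is, a linear order of the constraints, is *consistent* with $a$ if some member of $W(a)$ is above all of $L(a)$. Throughout, the training set $\mathbf A$ is a set of distinct ERCs, all consistent with some common ranking.

A vector $\theta\in\mathbb R^n$ *violates* $a$ if $\max_{L(a)}\theta\geq\max_{W(a)}\theta$. A violated ERC can trigger the update (2).

(2) a. Subtract 1 from $\theta_y$ for each $y\in L(a)$ with $\theta_y\geq\max_{W(a)}\theta$;

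  b. then add $p_a$ to $\theta_h$ for each $h\in W(a)$.

Unless stated otherwise, the rule is *calibrated* with positive promotion, meaning that (3) holds for some constant $c$. The CEDRA of Magri (2012a,b) is the case $p_a=c/|W(a)|$.

$$0<p_a\,|W(a)|\leq c<1\qquad\text{for all }a\in\mathbf A\tag{3}$$

A *run* is a sequence of updates from an initial vector $\theta^{\rm init}$. It is *complete* if its last vector violates no ERC. Sorting that vector, with ties broken in any way, gives a consistent ranking.

The set $\mathbf A$ is *single-loser* if each $L(a)$ has one element $\ell(a)$, called the *loser* of $a$ for short. An update by $a$ then adds a fixed vector $u_a$, equal to $p_a$ on $W(a)$, to $-1$ at $\ell(a)$ and to 0 elsewhere. A run with update counts $\alpha_a$ ends at $\theta^{\rm init}+\sum_a\alpha_au_a$.

**2.2. The spread.** Fix $\mathbf A$ and the promotion amounts. The spread is

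$$\Delta(N)=\sup\|\theta-\theta'\|_\infty,\tag{4}$$

where $\theta,\theta'$ range over the final vectors of two complete runs with a common initial vector in $[0,N]^n$. Adding a constant to all values changes nothing, so any interval of length $N$ would do. The parameter $N$ is the ratio between the initial separations and the size of a demotion. Large $N$ thus means gradual learning.

**2.3. Two elementary facts.** The first is the convergence argument of Tesar and Smolensky (1998) and Magri (2012a).

LEMMA 1. *Let $\varphi\leq\theta^{\rm init}$ be a vector that decreases by at least 1 at each step down some consistent ranking. Then every run has at most $\sum_k(\theta^{\rm init}_k-\varphi_k)/(1-c)$ updates.* ■

*Proof.* Suppose $\theta\geq\varphi$ and $a$ demotes $y$. Some $h\in W(a)$ is above $y$ in the ranking, so $\theta_y\geq\theta_h\geq\varphi_y+1$ before the update. Thus $\theta\geq\varphi$ persists. By (3), each update lowers $\sum_k\theta_k$ by at least $1-c$. □

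Taking $\varphi_k$ to be minus the position of $k$ shows that runs from $[0,N]^n$ have $O(N)$ updates. Hence every run can be completed, and $\Delta(N)=O(N)$.

LEMMA 2. *Let $\mathbf A$ be single-loser with pairwise distinct losers. If two runs from the same vector have counts $\alpha,\alpha'$ and end at $\theta,\theta'$, then $\|\theta-\theta'\|_\infty\geq\frac{1-c}{n}\|\alpha-\alpha'\|_1$.* ■

*Proof.* In $\sum_a(\alpha_a-\alpha'_a)u_a$, the demotions contribute a vector of 1-norm $\|\alpha-\alpha'\|_1$. The promotions contribute a vector of 1-norm at most $c\|\alpha-\alpha'\|_1$. □

## 3. Three degrees of robustness

Subsections 3.1–3.4 classify single-loser training sets. Subsection 3.5 shows that neither calibration nor the single-loser assumption can be dropped. The longer proofs are in the Appendices.

**3.1. Allies.**

3.1.1. *Three examples.* The training sets in (5) differ only in their second ERC. Rows are ERCs, columns are constraints, and $e$ marks a constraint with no preference.

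$$\text{a. }\begin{bmatrix}\mathrm W&\mathrm L&e\\ e&\mathrm W&\mathrm L\end{bmatrix}\qquad
\text{b. }\begin{bmatrix}\mathrm W&\mathrm L&e\\ \mathrm W&\mathrm W&\mathrm L\end{bmatrix}\qquad
\text{c. }\begin{bmatrix}\mathrm W&\mathrm L&e\\ \mathrm W&e&\mathrm L\end{bmatrix}\tag{5}$$

In (5a), each ERC can only create work for the other. In (5c), the first ERC can do the work of the second, by lifting constraint 1 past constraint 3.

In (5b), the first ERC also lifts constraint 1. But it does so only while constraint 2 is at least as high, and constraint 2 already serves the second ERC. Its help is therefore limited to a small overshoot. The following definitions generalize this distinction.

3.1.2. *Leading winner-preferrers.* Call $h\in W(a)$ *leading* if it is the highest member of $W(a)$ in some ranking consistent with $\mathbf A$. Let $E(a)$ be the set of leading winner-preferrers of $a$. At the end of a complete run, the maximum of $\theta$ over $W(a)$ is attained in $E(a)$.

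3.1.3. *Covered and uncovered allies.* A *chain* for $a$ is a sequence $b_1,\dots,b_r$ of ERCs other than $a$, with $r\geq1$, that satisfies (6).

(6) a. $W(b_1)$ meets $E(a)$;

  b. $\ell(b_i)\in W(b_{i+1})$ for all $i<r$;

  c. $\ell(a)\notin W(b_i)$ for all $i$.

Thus $b_1$ promotes a leading winner-preferrer of $a$, each later ERC creates work for the preceding one, and none promotes the loser of $a$. The last ERC $b$ of a chain is an *ally* of $a$. It is *covered* if $\ell(b)\in W(a)$, and *uncovered* otherwise.

**3.2. The classification.** Every single-loser training set has exactly one of the types in (7). The sets (5a), (5b) and (5c) illustrate them in order.

(7) *Type I*: the losers are pairwise distinct, and no ERC has an ally.

  *Type II*: the losers are pairwise distinct, some ERC has an ally, and no ERC has an uncovered ally.

  *Type III*: two ERCs share their loser, or some ERC has an uncovered ally.

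The type can be computed in polynomial time. Indeed, $h\in E(a)$ exactly when $\mathbf A$ remains consistent after adding ERCs that put $h$ above each other member of $W(a)$. Recursive Constraint Demotion tests this (Tesar and Smolensky 1998). The allies are then found by graph search.

THEOREM 1. *Let $\mathbf A$ be a consistent single-loser training set, and let the promotion amounts satisfy (3).*

*a. If $\mathbf A$ has type I, then $\Delta(N)=0$ for all $N$.*

*b. If $\mathbf A$ has type II, then for all $N\geq4$,*
$$\frac{1-c}{n}\;\leq\;\Delta(N)\;\leq\;\frac{8n^3\ln n}{(1-c)^2}.$$
*The upper bound also holds for the distance $\|\alpha-\alpha'\|_1$ between the counts of two complete runs from the same vector.*

*c. If $\mathbf A$ has type III, then $\Delta(N)=\Theta(N)$, with constants depending on $\mathbf A$ and the promotion amounts.* ■

The three parts are proved in Appendices A, B and C. They answer the question about (1). For types I and II, a single run predicts the counts of all other runs, up to an error independent of the initial vector. For type III, no order-independent estimate of the counts has worst-case error $o(N)$, since the counts determine the final vector.

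**3.3. Type I: from inequalities to equations.** For type I, the bound (1) becomes exact after three adjustments. Only leading winner-preferrers are used, disruption is counted net of contribution, and the result is rounded. Define

$$G_a(\alpha)=\max\left\{0,\;1+\min_{h\in E(a)}\left\lfloor\frac{\theta^{\rm init}_{\ell(a)}-\theta^{\rm init}_h+\sum_{b\neq a}\big(u_b(\ell(a))-u_b(h)\big)\alpha_b}{1+p_a}\right\rfloor\right\}.\tag{8}$$

THEOREM 2. *Let $\mathbf A$ be a consistent single-loser set of type I, with arbitrary promotion amounts $p_a\geq0$. The counts of every complete run form the componentwise least solution, in nonnegative integers, of the equations $\alpha_a=G_a(\alpha)$ for $a\in\mathbf A$.* ■

Calibration is not needed here. The theorem thus covers Boersma's (1997) Gradual Learning Algorithm (GLA) in its non-stochastic form, where $p_a=1$.

**3.4. Type III: frequencies suffice.** One might hope that a linear spread requires a carefully ordered training sequence. It does not.

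THEOREM 3. *Let $\mathbf A$ be a consistent single-loser set of type III, and assume (3). There are a constant $\kappa>0$, a distribution $\pi$ giving every ERC positive probability, and for each large $N$ an initial vector in $[0,N]^n$, with the following property. Train one copy of the algorithm on i.i.d. uniform data and another on i.i.d. data from $\pi$. With probability $1-e^{-\Omega(N)}$, their final vectors differ by at least $\kappa N$ in some coordinate.* ■

Under these assumptions, a worst-case effect $o(N)$ of the frequencies therefore forces a bounded effect of arbitrary reorderings.

**3.5. The two assumptions are needed.**

3.5.1. *Calibration.* Consider the set (9). Every consistent ranking has $F$ on top. The ERCs $b_i$ have no allies, and they are covered allies of $a$. So the set has type II.

$$\begin{array}{c|ccccc}&F&M_1&M_2&M_3&M_4\\\hline
b_1&\mathrm W&\mathrm L&\mathrm W&\mathrm W&e\\
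b_2&\mathrm W&\mathrm W&\mathrm L&\mathrm W&e\\
b_3&\mathrm W&\mathrm W&\mathrm W&\mathrm L&e\\
a&\mathrm W&\mathrm W&\mathrm W&\mathrm W&\mathrm L\end{array}\tag{9}$$

Run the GLA from $(0,4N,4N,4N,5N)$, with $N$ a positive integer. The round $b_1b_2b_3$ is possible whenever $M_1,M_2,M_3$ are tied and not below $F$, and it adds $(3,1,1,1,0)$. After $2N+1$ rounds the run is complete, and $M_4$ has not moved.

Another complete run performs $\lfloor N/2\rfloor$ updates by $a$ and then the same rounds. Without calibration, type II can therefore have spread $\Omega(N)$.

3.5.2. *Single losers.* Magri (2012b, Appendix C.3) notes that bounds like (1) carry over to ERCs with several loser-preferrers by a change of notation. The classification does not carry over. Consider the consistent set (10).

$$\begin{array}{c|cccccc}&F_1&F_2&F_3&M_0&M_1&M_2\\\hline
a&\mathrm W&\mathrm W&\mathrm W&\mathrm W&\mathrm L&\mathrm L\\
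b&e&e&e&\mathrm L&\mathrm W&\mathrm W\end{array}\tag{10}$$

Both ERCs are violated only when $M_0$ ties with the higher of $M_1$ and $M_2$. The order chosen at a tie can decide whether $M_1$ and $M_2$ are demoted by one update or by two. Whether such ties keep recurring is a matter of arithmetic.

THEOREM 4. *Train the CEDRA with calibration constant $c\in(0,1)$ on (10). If $c$ is rational, then $\Delta(N)=\Theta(N)$. If $c$ is irrational, then $\Delta(N)=O(1)$.* ■

## 4. An application to the phonotactic case studies

Magri (2012b) analyzes the three training sets (11), due to Prince and Tesar (2004). Each ERC is written as $(W(a);\ell(a))$.

(11) a. $(\{M_1\};M_2)$, $(\{F_1,M_2\};M_1)$

  b. $(\{F_1\};M_1)$, $(\{F_2,M_1\};M_2)$

  c. $(\{F_1,F_3\};M)$, $(\{F_2\};M)$, $(\{F_1\};M)$

**4.1. Why the third case differs.** A set with distinct losers and pairwise disjoint sets $W(a)$ has no chains, and so has type I. This covers (11a), (11b) and Magri's example (27). In all three, the entire final vector is independent of the training sequence, from every initial vector. The set (11c) has a shared loser and is of type III.

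Type III is hard to avoid. A single-loser set with $n$ or more ERCs has a shared loser, because the top constraint of a consistent ranking is never a loser. So does any single-loser set in which some ERC $a$ is entailed by the others. Otherwise, moving $\ell(a)$ to the top of a consistent ranking would violate $a$ alone.

**4.2. The condition for the second case is sharp.** Start the faithfulness constraints of (11b) at 0 and the markedness constraints at $N$. Let $p_1,p_2$ be the two promotion amounts. Magri's Claim 2 guarantees the final ranking $F_1\gg M_1\gg M_2\gg F_2$ for large $N$, provided $p_1>p_2/(1+p_2)$.

This condition is necessary for even one run to end with values in that strict order. The final values of $F_1,M_1,M_2,F_2$ are
$$p_1\alpha_1,\qquad N-\alpha_1+p_2\alpha_2,\qquad N-\alpha_2,\qquad p_2\alpha_2.$$
Having $M_1$ above $F_2$ gives $\alpha_1<N$. Having $F_1$ above $M_2$ then gives $\alpha_2>(1-p_1)N$. Having $F_1$ above $F_2$ finally gives $p_2(1-p_1)<p_1$, which is the condition.

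## 5. Conclusions

For calibrated promotion on consistent single-loser data, the worst-case precision available to a robust analysis depends on whether one ERC can do the work of another. If none can, the analysis can be made exact. If help comes only from covered allies, a bounded error is unavoidable and attainable. In all other cases the error is linear in the range of the initial values, however small the positive promotion amounts are.

With several loser-preferrers per ERC, the answer also depends on the arithmetic of the promotion amounts. I leave open whether rates strictly between bounded and linear occur there.

## Appendix A. Proof of Theorems 2 and 1a

Let $y=\ell(a)$, $h\in E(a)$ and $b\neq a$. If $y\in W(b)$, then $u_b(y)=p_b\geq u_b(h)$. If $y\notin W(b)$, then $u_b(y)=0$ because the losers are distinct, and $u_b(h)\leq0$ because $b$ is not an ally of $a$. All coefficients in (8) are thus nonnegative, and $G$ is nondecreasing.

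Let $\alpha$ be a vector of nonnegative integers and $\theta=\theta^{\rm init}+\sum_b\alpha_bu_b$. The numerator in (8) equals $\theta_y-\theta_h+(1+p_a)\alpha_a$. Hence

$$\alpha_a<G_a(\alpha)\iff\theta_y\geq\theta_h\text{ for all }h\in E(a).\tag{12}$$

So $a$ can trigger an update only when $\alpha_a<G_a(\alpha)$. By induction, $\alpha\leq G(\alpha)$ throughout any run. At the end of a complete run, the right side of (12) fails for every $a$, so $\alpha=G(\alpha)$.

Let $\beta$ be any nonnegative integer solution. If the current counts satisfy $\alpha\leq\beta$ and $a$ triggers an update, then $\alpha_a<G_a(\alpha)\leq G_a(\beta)=\beta_a$. Thus $\alpha\leq\beta$ persists. This proves Theorem 2, and Theorem 1a follows. □

## Appendix B. Proof of Theorem 1b

This Appendix and the next use the following fact. It holds because raising $x$ removes nothing from above any other constraint.

(13) In a ranking consistent with a single-loser set, raising a constraint $x$ preserves consistency as long as each ERC with loser $x$ keeps a winner-preferrer above $x$.

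**B.1. The lower bound.** Let $b$ be the first ERC of a chain for some $a$. Pick $h\in W(b)\cap E(a)$, and put $x=\ell(b)$ and $y=\ell(a)$. Then $y\notin W(b)$. Also $x\in W(a)$, since $b$ is covered.

Take a consistent ranking in which $h$ is the highest member of $W(a)$. Both $x$ and $y$ are below $h$. By (13), we may assume that $h$ is immediately followed by $y$ and then $x$. Choose $\theta'$ strictly decreasing along this ranking, with values in $(0,p_b)$ down to and including $h$, with $\theta'_y=0$ and $\theta'_x=-1$, and with the remaining values in $(-2,-1)$.

Start from $\theta'-u_b$, whose values lie in $(-3,1)$. There $x$ and $y$ have value 0, and every member of $W(a)\cup W(b)$ other than $x$ has a negative value. So both $a$ and $b$ are violated. One complete run consists of a single update by $b$. Another begins with $a$. By Lemma 2, their final vectors are at least $(1-c)/n$ apart.

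**B.2. Covered allies give only bounded help.** Put $\lambda=(1-c)/2$ and $K=2+(\ln n)/\lambda$. The next proof uses an exponential potential, a standard device in online learning (Cesa-Bianchi and Lugosi 2006).

LEMMA 3. *Let $\mathbf A$ have type II. If $a$ triggers at least one update in a complete run, then the final vector satisfies $\theta_{\ell(a)}\geq\theta_k-K$ for all $k\in W(a)$.* ■

*Proof.* Let $y=\ell(a)$. Let $D$ consist of $E(a)$ and the losers of all allies of $a$. Then $D\subseteq W(a)$. Define
$$\Psi=\sum_{k\in D}e^{\lambda(\theta_k-\theta_y)}.$$
Right after the last update by $a$, each difference $\theta_k-\theta_y$ in this sum is at most $1+p_a<2$. So $\Psi\leq ne^{2\lambda}$ at that time.

Consider a later update, by $b\neq a$. It does not demote $y$. If $y\in W(b)$, or if $W(b)$ misses $D$, then no term of $\Psi$ increases.

Otherwise $b$ is an ally of $a$, so $x=\ell(b)$ belongs to $D$. Since $b$ is violated, every constraint it promotes has value at most $\theta_x$. The change in $\Psi$ is therefore at most $e^{\lambda(\theta_x-\theta_y)}$ times
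$$
\begin{aligned}
(e^{-\lambda}-1)+|W(b)|\,(e^{\lambda p_b}-1)&\leq(e^{-\lambda}-1)+(e^{\lambda c}-1)\\
&\leq-\lambda(1-c)+2\lambda^2=0.
\end{aligned}
$$
The first inequality uses convexity and (3). The second uses $e^t\leq1+t+t^2$ for $|t|\leq1$.

Hence $\Psi\leq ne^{2\lambda}$ at the end, which gives $\theta_k-\theta_y\leq K$ on $D$. The final maximum over $W(a)$ is attained in $E(a)\subseteq D$. □

**B.3. Comparing two runs.** Take two complete runs from the same vector, with counts $\alpha,\alpha'$ and final vectors $\theta,\theta'$. Put $\gamma=\alpha-\alpha'$ and
$$v=\sum_{\gamma_b>0}\gamma_bu_b,\qquad v'=\sum_{\gamma_b<0}|\gamma_b|u_b,\qquad d=\theta-\theta'=v-v'.$$
The goal is a lower bound on every coordinate of $v$. A coordinate $v_y$ is nonnegative unless $y=\ell(a)$ for some $a$ with $\gamma_a>0$. Consider such $a$ and $y$.

Fix once and for all a ranking obtained by sorting $\theta'$, and let $h$ be the highest member of $W(a)$ in it. Then $h\in E(a)$ and $\theta'_h>\theta'_y$. Let $H$ be the smallest set that contains $h$ and satisfies (14).

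(14) If $\gamma_b<0$, $y\notin W(b)$ and $W(b)$ meets $H$, then $\ell(b)\in H$.

Each ERC $b$ used in (14) is an ally of $a$, so $H\subseteq W(a)$. Each also has $\alpha'_b>0$. Applying Lemma 3 to the second run, once for each addition to $H$, gives $\theta'_k\geq\theta'_h-(n-1)K$ for all $k\in H$. Since $\alpha_a>0$, Lemma 3 for the first run gives $\theta_y\geq\theta_k-K$. Together with $\theta'_h>\theta'_y$, these yield

$$d_y-d_k\geq-nK\qquad\text{for all }k\in H.\tag{15}$$

Next, every $b$ with $\gamma_b<0$ satisfies $\sum_{k\in H}(u_b(k)-u_b(y))\leq0$. Note that $\ell(b)\neq y$. There are three cases.

- If $y\in W(b)$, every term is nonpositive.
- If $y\notin W(b)$ and $W(b)$ misses $H$, every term is again nonpositive.
- Otherwise $\ell(b)\in H$ by (14), and the sum is at most $c-1$.

Adding these inequalities with weights $|\gamma_b|$ shows that $v'_k\leq v'_y$ for some $k\in H$. Since $v=d+v'$, (15) gives $v_y\geq v_k-nK$. If $k\neq h$, then $k$ is the loser of an ERC with $\gamma_b<0$ and of no other ERC, so $v_k\geq0$. In either case,
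$$v_y\geq\min\{0,v_h\}-nK.$$

As $h$ is above $y$ in the fixed ranking, induction down that ranking gives $v_k\geq-n^2K$ for every constraint $k$. The coordinates of each $u_b$ sum to at most $-(1-c)$. Therefore
$$(1-c)\sum_{\gamma_b>0}\gamma_b\leq-\sum_kv_k\leq n^3K.$$
Exchanging the two runs and adding, we get $\|d\|_\infty\leq\|\gamma\|_1\leq2n^3K/(1-c)$. Type II requires $n\geq3$, as B.1 shows, so $K\leq4(\ln n)/(1-c)$. This gives the stated bound. □

## Appendix C. Proof of Theorems 1c and 3

Both results follow from the existence of ERCs that can trigger many updates but are never indispensable.

LEMMA 4. *Let $\mathbf A$ have type III. There are a set $S\subseteq\mathbf A$, constants $\varepsilon,\kappa_0,R>0$, and for each large $N$ an initial vector with values in an interval of length $RN$, such that the runs from this vector have three properties.*

*a. After any $t\leq\varepsilon N$ updates, some ERC in $S$ is violated.*

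*b. Whenever some ERC is violated, some ERC outside $S$ is violated.*

*c. If two complete runs contain $s$ and $s'$ updates by ERCs in $S$, their final vectors are at least $\kappa_0s-Rs'$ apart.* ■

The lemma is proved in C.1 and C.2. Throughout, $p=\min_ap_a$.

**C.1. Two ERCs share their loser.** Let $y$ be the shared loser, and let $\mathbf A_y$ be the set of ERCs with loser $y$. Take a consistent ranking and raise $y$ as far as consistency allows. Let $h$ be the constraint immediately above $y$. Every ERC in $\mathbf A_y$ has a winner-preferrer at or above $h$. By (13), some $d\in\mathbf A_y$ has $h$ as its highest winner-preferrer. Put $S=\mathbf A_y\setminus\{d\}$.

Number the constraints other than $y$ as $1,\dots,n-1$ from the top. Start from $\theta_k=-3^kN$ and $\theta_y=0$, with $N>4$.

Suppose that the first $t$ updates all come from $\mathbf A_y$, so that $\theta_y=-t$. If $k$ was last promoted at update number $t'$, then $\theta_k\leq-3^kN+t'$. Also $\theta_k\leq2-t'$, because $k$ was not above $y$ just before that update. Averaging gives $\theta_k\leq1-3^kN/2$. Hence (16) holds for every $k\neq y$, whether or not it has been promoted.

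$$-3^kN\leq\theta_k<-3^{k-1}N-1\tag{16}$$

The constraints other than $y$ thus keep their strict order. Moreover, $y$ is demoted only when $\theta_y\geq\theta_h$. So $\theta_y\geq-3^hN-1$, and $y$ stays above every constraint that follows it in the ranking. No ERC outside $\mathbf A_y$ is then violated. By induction, this description holds throughout every run.

Property (a) holds with $\varepsilon=1$, because $y$ has the largest value as long as $t\leq N$. Property (b) holds because any violation implies $\theta_y\geq\theta_h=\max_{W(d)}\theta$, so that $d$ is violated.

For (c), use the linear functional
$$f(\theta)=(n+1)\sum_{k\notin W(d)\cup\{y\}}\theta_k+\sum_{k\in W(d)}(\theta_h-\theta_k).$$
It satisfies $f(u_d)=0$. Let $b\in S$. If $W(b)\not\subseteq W(d)$, then $f(u_b)\geq(n+1)p_b-np_b\geq p$. Otherwise $W(b)$ is a proper subset of $W(d)$ that contains $h$, and again $f(u_b)\geq p$. The values of $f$ at the two final vectors thus differ by at least $ps-s'\max_{b\in S}f(u_b)$. Dividing by the norm of $f$ gives (c).

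**C.2. The losers are distinct, and some ERC $a$ has an uncovered ally.** Put $S=\{a\}$ and $y=\ell(a)$. Property (c) follows from Lemma 2.

Take a shortest chain $b_1,\dots,b_r$ for $a$ that ends in an uncovered ally. Write $x_i=\ell(b_i)$, and pick $h\in W(b_1)\cap E(a)$. By minimality, the $b_i$ are distinct, and $x_i\in W(a)\setminus E(a)$ for $i<r$. Also $x_r\notin W(a)$. In particular, $h,x_1,\dots,x_r,y$ are distinct.

*The ranking.* Take a consistent ranking in which $h$ is the highest member of $W(a)$. If the highest member $g$ of $W(b_r)$ is strictly above $h$, raise $x_r$ to the position right below $g$, and call this the *split case*. In the unsplit case, $x_r$ is below $h$. Either way, $h$ is still the highest member of $W(a)$.

For $i<r$, no member of $W(b_i)$ is now above $h$. Otherwise (13) would let us raise $x_i$ to the position right above $h$, contradicting $x_i\notin E(a)$.

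Now raise $x_1,\dots,x_{r-1}$, then $x_r$ in the unsplit case, and then $y$, so that they directly follow $h$ in this order. This preserves consistency by (6) and (13). Cut the ranking into consecutive *blocks*. The main block $B$ runs from $h$ to $y$. In the split case, $\{g,x_r\}$ is another block. All other blocks are singletons.

*The initial vector.* Give each block a base, equal to $8N/(1-c)$ times the number of blocks below it. The *height* of a constraint is its value minus the base of its block. Put $\varepsilon=(p/2)^n/8$. The initial heights are $N$ for $x_r$, $2\varepsilon N$ for $y$, and 0 for all other constraints.

Apply Lemma 1 with $\varphi_k$ equal to the base of $k$ minus its position. For $N\geq n^2$, it allows at most $3N/(1-c)$ updates. Each update changes each value by at most 1, so different blocks never meet.

Consequently, an ERC whose loser is first in its block is never violated. Only $a,b_1,\dots,b_r$ can trigger updates. None of these has a winner-preferrer in a block above that of its loser, so only comparisons within a block matter. Note that $h$ is never demoted and $y$ is never promoted.

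*Property (a).* The members of $W(a)\cap B$ start at height 0. After $t\leq\varepsilon N$ updates, their heights are at most $\varepsilon N$, while that of $y$ is at least $\varepsilon N$. So $a$ is violated.

*Property (b).* Suppose that at some time no $b_i$ is violated. We must show that $a$ is not violated either. Let $t_i$ be the number of updates by $b_i$ so far, and let $\eta$ be the height of $h$. Then $\eta\geq pt_1$.

Each $x_i\in B$ is strictly below some member of $W(b_i)\cap B$, and that member is not $y$. So $h$ is the unique highest member of $B\setminus\{y\}$. For $i<r$, the height of $x_i$ is at least $pt_{i+1}-t_i$. Hence $t_{i+1}\leq(t_i+\eta)/p$, and by induction $t_i\leq(2/p)^i\eta$ for all $i\leq r$.

The height of $x_r$ is at least $N-t_r$. In the unsplit case, it is less than $\eta$. In the split case, it is less than the height of $g$, which is at most $t_r$ because only updates by $b_r$ have promoted $g$. In both cases $N\leq2(2/p)^n\eta$, that is, $\eta\geq4\varepsilon N$. The height of $y$ is at most $2\varepsilon N$, so $a$ is not violated. This completes the proof of Lemma 4. □

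**C.3. Deriving the theorems.** By (a), some complete run has $s\geq\lfloor\varepsilon N\rfloor$. By (b), another has $s'=0$. By (c), $\Delta(RN)\geq\kappa_0\lfloor\varepsilon N\rfloor$. Together with Lemma 1, this proves Theorem 1c.

For Theorem 3, let $m=|\mathbf A|$. By Lemma 1, there is a constant $R'$ such that all the runs considered have at most $R'N$ updates. Under i.i.d. sampling, the next update is triggered by a violated ERC chosen in proportion to its sampling probability.

Under uniform sampling, (a) shows that each of the first $\lfloor\varepsilon N\rfloor$ updates comes from $S$ with conditional probability at least $1/m$. Let $\pi$ be proportional to $\rho>0$ on $S$ and to 1 elsewhere. Under $\pi$, (b) shows that each update comes from $S$ with conditional probability at most $\rho m$.

Comparison with binomial variables and Hoeffding's inequality give
$$s\geq\frac{\varepsilon N}{2m},\qquad s'\leq2\rho mR'N$$
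with probability $1-e^{-\Omega(N)}$. For a small enough constant $\rho$, (c) then yields a distance of at least $\kappa_0\varepsilon N/(4m)$. Replacing $N$ with $N/R$ finishes the proof. □

## Appendix D. Proof of Theorem 4

Put $p=c/4<1/4$. The promotion amounts of $a$ and $b$ in (10) are $p$ and $2p$. All $O(1)$ terms below depend only on $c$. Write $\theta_0,\theta_1,\theta_2$ for the values of $M_0,M_1,M_2$, write $f$ for the largest value of an $F_i$, and put $z=\max\{\theta_1,\theta_2\}-\theta_0$.

**D.1. Reduction to the markedness constraints.** ERC $b$ is violated exactly when $z\leq0$. ERC $a$ is violated exactly when $z\geq0$ and $\theta_0+z\geq f$. Two runs coincide until both ERCs are violated at once. After a translation, and possibly exchanging $M_1$ with $M_2$, we may thus assume that initially
$$\theta_0=\theta_1=0,\qquad\theta_2=\mu\leq0,\qquad f\leq0.$$
Let $T=\lfloor-f\rfloor$, computed at the start.

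An update by $b$ raises $z$ by $1+2p$. An update by $a$ lowers $z$ by an amount between $p$ and $1+p$. So $z$ stays in $[-1-p,\,1+2p]$. In particular, $z>0$ right after an update by $b$, and only $O(1)$ updates by $a$ can be consecutive.

The difference $\theta_0-f$ is unaffected by $a$ and is lowered by 1 by $b$. As long as $b$ has triggered at most $T$ updates, we have $\theta_0\geq f$. During that time the $F_i$ play no role and some ERC is violated. If $b$ triggers $T+3$ updates, then $\theta_0+z<f$ and $z>0$, so the run is complete. Hence only $O(1)$ updates follow the $T$th update by $b$.

**D.2. Steps and kicks.** After $j$ updates by $b$, let $H,\Lambda_1,\Lambda_2$ be $\theta_0,\theta_1,\theta_2$ increased by $j(1-2p)$. In these coordinates, $b$ lowers $H$ by $2p$ and raises both $\Lambda_i$ by 1.

Call a *step* an update by $b$ together with the update by $a$ that must follow it. Call any other update by $a$ a *kick*. Say that $\Lambda_i$ is *near* if $\Lambda_i\geq H-1-2p$. The two moves are as follows.

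(17) a. A step is possible when $\max_i\Lambda_i\leq H$. It leaves each near $\Lambda_i$ unchanged and raises any other by 1, to a value below $H-2p$. It then lowers $H$ by $p$.

  b. A kick is possible when $\max_i\Lambda_i\geq H$. It lowers by 1 each $\Lambda_i\geq H$, and then raises $H$ by $p$.

Up to its $T$th step, a run is a sequence of these moves. For convenience, continue that sequence forever, ignoring the $F_i$.

When $H$ first arrives at a *level* $x=-rp$, with $r=0,1,\dots$, both $\Lambda_i$ are at most $x+p$. Either a step to $x-p$ follows, or a kick. After a kick, both $\Lambda_i$ are below $x$ and $H=x+p$. By (17a), two steps are then forced, leading to $x-p$.

So each level has at most one kick, made on first arrival, and $H$ never again exceeds $x+p$. Let $\nu(r)$ be the number of kicks before the first arrival at $-rp$. The number of steps by then is $r+\nu(r)$.

If the kick at level $x$ lowers $\Lambda_i$, call its value just before that kick a *kicked value*. This value lies in $[x,x+p]$. From then on $\Lambda_i$ is always near, and changes only through kicks. Each $\Lambda_i$ is kicked infinitely often, since only kicks lower it. Its kicked values thus form a progression $\lambda_i,\lambda_i-1,\lambda_i-2,\dots$. Here $\lambda_2\in\mu+\mathbb Z$, and $\lambda_1=0$ because $\Lambda_1$ is always near. Moreover:

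(18) A kicked value $\lambda\notin p\mathbb Z$ is kicked at level $p\lfloor\lambda/p\rfloor$. A kicked value $\lambda\in p\mathbb Z$ is kicked at level $\lambda$ or $\lambda-p$.

**D.3. Irrational $c$.** Each progression now meets $p\mathbb Z$ at most once. By (18), $\nu(r)$ is within $O(1)$ of the number of cells $[x,x+p)$, with $x$ a level above $-rp$, that meet one of the two progressions. This number depends on the run only through $\lambda_2$.

Let us show that $\lambda_2$ is the same in all runs up to $O(1)$. Let $r_0$ be the least $r$ such that $\Lambda_2$ is near on the first arrival at $-rp$. Before that arrival, $\Lambda_2$ is never kicked. It is raised by every step except possibly the last two, since once it is near it is also near at the next new level.

Let $\nu_1(r)$ count the cells above level $-rp$ that meet $\{0,-1,-2,\dots\}$, and put
$$\Gamma(r)=\mu+r+\nu_1(r)+rp.$$
On the first arrival at $-r_0p$, we have $\Lambda_2-H=\Gamma(r_0)+O(1)$. The left side lies in $[-1-2p,\,p]$, so $\Gamma(r_0)=O(1)$. The function $\Gamma$ does not depend on the run, and it increases by at least 1 with $r$. This determines $r_0$ up to $O(1)$, and therefore also $\lambda_2=-r_0p+O(1)$.

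It follows that $\nu(r)$ is the same in all runs up to $O(1)$, uniformly in $r$. The function $r+\nu(r)$ has increments 1 or 2. So the value of $H$ and the number of kicks after $T$ steps are also determined up to $O(1)$, and with them the values of the $F_i$.

At that time $\Lambda_1=H+O(1)$. Also $\Lambda_2=\min\{\mu+T,H\}+O(1)$, since $\Lambda_2$ rises by 1 per step until it becomes near, and stays within $O(1)$ of $H$ afterwards. By D.1, only $O(1)$ updates remain. Hence $\Delta(N)=O(1)$.

**D.4. Rational $c$.** Take $\mu=-\beta$ with $\beta\in(0,p)$ irrational, and start all $F_i$ at $-T$, with $T=\lfloor N\rfloor$. Both $\Lambda_i$ are always near. The kicked values come in pairs $\{-j,\,-j-\beta\}$, for $j=0,1,\dots$. Different pairs are more than $p$ apart, so they never share a kick.

Let one run kick whenever possible, and let another step whenever possible. If $j\notin p\mathbb Z$, then by (18) the $j$th pair takes the same number of kicks in both runs.

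If $j\in p\mathbb Z$, both runs kick $-j-\beta$ at level $-j-p$. The first run kicks $-j$ at level $-j$, whereas the second kicks it at level $-j-p$. The pair thus takes two kicks in the first run and one in the second.

Since $p$ is rational, these numbers of kicks are periodic in $j$, and a positive fraction of the integers lies in $p\mathbb Z$. So the two runs have $\nu(r)=\sigma_1r+O(1)$ and $\nu(r)=\sigma_2r+O(1)$, with $\sigma_1>\sigma_2$. After $T$ steps, they have made $T\sigma_i/(1+\sigma_i)+O(1)$ kicks, for $i=1,2$ respectively.

Their numbers of updates by $a$, and hence their final values for $F_1$, differ by $\Omega(N)$. Lemma 1 gives the matching upper bound. □
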